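# Minimax Mistake Bounds for Multiclass Classification Using Support Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Support Class Passive-Aggressive (SPA) algorithm of Matsushima et al. [1] makes at most $2B$ mistakes on separable $K$-class data. Here $B=R^2\sum_v\|\mathbf u_v\|^2$, the number $R$ bounds the norms of the instances, and $\{\mathbf u_v\}$ separates the data with margin one. The multiclass perceptron has the same guarantee. We improve it for both deterministic and randomized learners. For every $K\ge3$ we give an efficient, parameter-free deterministic learner with at most $2B-\frac{K-2}{4K}\ln(1+4B)$ mistakes, and we show that every deterministic learner can be forced to make $2B-6\ln B-18$. The optimal deterministic bound is therefore $2B-\Theta(\log B)$, uniformly in $K\ge3$. SPA itself does not attain it. However, if SPA keeps its update and samples its prediction suitably, it makes at most $B$ mistakes in expectation. This is optimal to within one mistake, and the result extends to SPA-II on non-separable data.

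## 1 Introduction

An online multiclass learner receives instances one at a time and must name the class of each before seeing the answer. For linear classifiers, the basic guarantee is a bound on the number of mistakes in terms of the margin. Such a bound depends neither on the length of the data nor on its dimension, so it remains meaningful when there are very many features.

The Passive-Aggressive (PA) framework [2] changes the weights as little as possible subject to a margin constraint on the current example. Matsushima et al. [1] solved this problem in closed form with all $K-1$ constraints present. The classes that take part in the resulting update are the *support classes*. Their Theorem 4.1 bounds the number of mistakes of this algorithm, SPA, by $2B$.

The multiclass perceptron, which updates only two classes, also satisfies this bound [3], and we know of no smaller dimension-free bound in the literature. The lower bounds on record are $\lfloor B\rfloor$ for deterministic learners [4] and $\lfloor B\rfloor/2$ for randomized learners [5]. For two classes, the deterministic optimum is exactly $\lfloor 2B\rfloor$. It is natural to ask whether a learner that attends to all classes can do better in the worst case when there are more than two.

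We obtain the following results.

- For $K\ge3$, a deterministic learner makes at most $2B-\frac{K-2}{4K}\ln(1+4B)$ mistakes (Theorem 4.1). Both the leading constant and the logarithmic order of the saving are optimal (Theorem 5.1).
- With randomized prediction, SPA makes at most $B$ mistakes in expectation. The soft-margin version SPA-II, for which [1] left the analysis open, has a corresponding bound on arbitrary data (Theorem 4.2). Both bounds are optimal to within one mistake (Theorem 5.2).
- With its original prediction rule, SPA can make $2B-2$ mistakes (Theorem 5.3). A change to the learner is therefore necessary for either improvement.

Sec. 2 fixes notation and recalls SPA. Sec. 3 defines the learners, Sec. 4 proves their bounds, and Sec. 5 gives the lower bounds. Sec. 6 discusses earlier work and Sec. 7 concludes.

## 2 Support Class Passive-Aggressive Algorithm

In round $i$, the learner receives $\mathbf x_i\in\mathbb R^D$, predicts $\hat y_i\in Y=\{1,\dots,K\}$, and then receives the true class $y_i$. We write $\#miss$ for the number of rounds with $\hat y_i\ne y_i$.

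A classifier is a $K\times D$ matrix $W$ with rows $\mathbf w_v$, and $W\mathbf x$ is its vector of *scores*. Matrices carry the Frobenius norm and inner product. The loss is

$$\ell(W;(\mathbf x,y))=\max_{v\ne y}\,[1-(\mathbf w_y-\mathbf w_v)\cdot\mathbf x]_+ .$$

It vanishes exactly when $W\mathbf x$ belongs to

$$\Gamma_y=\{\mathbf t\in\mathbb R^K: t_y-t_v\ge1\text{ for all }v\ne y\}.$$

A sequence of examples is *$B$-separable* if there are a number $R$ and a matrix $U$, with rows $\mathbf u_v$, such that $R^2\|U\|^2\le B$ and, for all $i$, $\|\mathbf x_i\|\le R$ and $U\mathbf x_i\in\Gamma_{y_i}$.

The standard bases of $\mathbb R^K$ and $\mathbb R^D$ are $\{\mathbf e_v\}$ and $\{\mathbf f_j\}$, and $\mathbf 1\in\mathbb R^K$ is the all-ones vector. We put

$$\kappa=1-\frac1K,\qquad \beta=\frac12-\frac1K,\qquad \mathbf g_y=\mathbf e_y-\frac1K\mathbf 1 .$$

The vector $\mathbf g_y$ lies in $\Gamma_y$, and every $\mathbf t\in\Gamma_y$ satisfies $\mathbf g_y\cdot\mathbf t\ge\kappa=\|\mathbf g_y\|^2$. Hence $\mathbf g_y$ is the shortest vector in $\Gamma_y$.

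Starting from $W^{(1)}=0$, SPA-II with parameter $C>0$ performs the update

$$(W^{(i+1)},\xi_i)=\arg\min_{W,\xi}\ \frac12\|W-W^{(i)}\|^2+C\xi^2\quad\text{s.t.}\quad(\mathbf w_{y_i}-\mathbf w_v)\cdot\mathbf x_i\ge1-\xi\quad(\forall v\ne y_i).\tag{2.1}$$

SPA solves the same problem with $\xi$ fixed at zero. Equivalently, if $\mathbf t$ is the point of $\Gamma_{y_i}$ nearest to $\mathbf s=W^{(i)}\mathbf x_i$, then SPA sets

$$W^{(i+1)}=W^{(i)}+(\mathbf t-\mathbf s)\mathbf x_i^\top/\|\mathbf x_i\|^2 .\tag{2.2}$$

In [1], both learners predict a class of highest score.

The closed form in [1] moves a multiple $\tau_v\mathbf x_i$ from each support class $v$ to the true class. If $\|\mathbf x_i\|=1$ and the true class is tied with all its support classes, the stepsize $\tau_v$ is $1/2$ when there is one support class and $1/K$ when there are $K-1$. Our deterministic learner mixes these two extreme steps.

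## 3 Update and Prediction Rules

### 3.1 Stepsizes and reweighting

Let $K\ge3$, so that $\beta>0$. The motivation is as follows. A mistake gives SPA the least progress when two classes are tied and all the others are already well below them. Such scores are nonzero, so the instance must be correlated with earlier ones. We turn this correlation into extra progress by reweighting the earlier examples according to the pair of classes they separated.

The learner normalizes each instance to unit length. Its *state* consists of vectors $\mathbf z_{jk}=-\mathbf z_{kj}\in\mathbb R^D$ and numbers $m_{jk}=m_{kj}$ for distinct $j,k\in Y$, all initially zero. We set $\mathbf z_{jj}=0$. For any antisymmetric array $z=(\mathbf z_{jk})$, let $W(z)$ be the matrix with rows $\mathbf w_j=\sum_k\mathbf z_{jk}$, and define

$$N(z)=\sum_{j=1}^K\sum_{k=1}^K\|\mathbf z_{jk}\|^2,\qquad Q(z)=N(z)+\Big(1-\frac4K\Big)\|W(z)\|^2 .$$

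Lemma 4.1 below shows that $Q\ge0$. With a state we associate the numbers

$$r=\sqrt{1+2Q(z)/\beta},\qquad \eta=r^{-2}\in(0,1].$$

Given a unit instance $\mathbf x$ and distinct classes $y,p$, put $\mathbf a=\mathbf e_y-\mathbf e_p$. The *candidate $(y,p)$* is the state obtained from the current one in two steps, both using the current $\eta$.

1. For all $j\ne k$, multiply $\mathbf z_{jk}$ and $m_{jk}$ by $1-\eta(a_j+a_k)$.
2. For every $v\ne y$, add $\tau_v\mathbf x$ to $\mathbf z_{yv}$, subtract it from $\mathbf z_{vy}$, and add $\tau_v$ to $m_{yv}=m_{vy}$, where

$$\tau_p=\frac\eta K+\frac{1-\eta}2,\qquad \tau_v=\frac\eta K\quad(v\ne y,p).\tag{3.3}$$

Every factor in step 1 is $1-\eta$, $1$ or $1+\eta$, and so is nonnegative.

### 3.2 Determining the prediction

We evaluate a state by

$$m=\sum_{j<k}m_{jk},\qquad G=2m-\|W(z)\|^2,\qquad \Phi=2G-\beta\ln(r+4).\tag{3.4}$$

Up to scaling, $G$ is the dual objective of the hard-margin problem, a standard measure of progress in online learning [6]. Let $\Phi(y,p)$ be the value of $\Phi$ at the candidate $(y,p)$. Following the principle of Littlestone's Standard Optimal Algorithm [7], the learner predicts the class from which it would learn least. We call it the *Pairwise Reweighting* (PR) algorithm and list it in Tab. 1.

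```
procedure PR
  all z_jk := 0;  all m_jk := 0
  foreach i = 1, 2, ... do
    x := x_i / ||x_i||
    foreach y in Y do
      Φ_y := max over p ≠ y of Φ(y, p)
    predict a class ŷ_i that minimizes Φ_y
    receive y_i
    if ŷ_i ≠ y_i then
      move to a candidate (y_i, p) that maximizes Φ(y_i, p)
```

Table 1: Pairwise Reweighting Algorithm

PR needs neither $R$ nor $B$. Each candidate changes $O(K)$ entries of the state, so it can be evaluated in time $O(KD)$ if $W$, $N$ and $m$ are stored. A round takes time $O(K^3D)$, and the memory required is $O(K^2D)$.

### 3.3 Randomized prediction for SPA and SPA-II

Now let $K\ge2$. Given scores $\mathbf s=W^{(i)}\mathbf x_i$, let $\theta$ be the unique number for which

$$q_v=[2s_v-\theta]_+\qquad(v\in Y)\tag{3.5}$$

sums to one. This distribution is the sparsemax [8] of $2\mathbf s$, and it is found by sorting the scores. *Randomized SPA* and *randomized SPA-II* draw $\hat y_i$ from $\mathbf q$ and leave the updates of Sec. 2 unchanged. The following lemma bounds the probability of a mistake by the squared distance that the exact update must cover.

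**LEMMA 3.1.** *For all $\mathbf s\in\mathbb R^K$, $y\in Y$ and $\mathbf t\in\Gamma_y$, we have $1-q_y\le\|\mathbf t-\mathbf s\|^2$.*

*Proof.* Let $S=\{v\ne y:q_v>0\}$, $n=|S|$ and $\mu=1-q_y=\sum_{v\in S}q_v$. We may assume that $n\ge1$. Put $\mathbf d=\mathbf t-\mathbf s$. For $v\in S$ we have $2s_v=q_v+\theta$, while $2s_y\le q_y+\theta$. Hence $d_y-d_v\ge1+(q_v-q_y)/2$. Summing over $S$ and using the AM-GM inequality gives

$$nd_y-\sum_{v\in S}d_v\ \ge\ n+\frac{\mu-n(1-\mu)}2\ =\ \frac{n+(n+1)\mu}{2}\ \ge\ \sqrt{n(n+1)\mu}.$$

By the Cauchy-Schwarz inequality, the left side is at most $\sqrt{n^2+n}\,\|\mathbf d\|$. ∎

## 4 Bound Analysis

We begin with the deterministic bound in the separable case.

**THEOREM 4.1.** *Let $K\ge3$. On every $B$-separable sequence, in any dimension, the PR algorithm satisfies*

$$\#miss\ \le\ 2B-\frac{K-2}{4K}\ln(1+4B).$$

The proof shows that each mistake raises $\Phi$ by at least one. We first collect the properties of $Q$. For an antisymmetric array $z$, define the matrices

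$$A_j=\sum_k(\mathbf e_j-\mathbf e_k)\mathbf z_{jk}^\top\qquad(j\in Y).$$

The summand is symmetric in $j$ and $k$, and $W(z)=\sum_{j<k}(\mathbf e_j-\mathbf e_k)\mathbf z_{jk}^\top$. Thus $A_j$ is the part of $W(z)$ that comes from pairs containing $j$.

**LEMMA 4.1.** *The quadratic form $Q$ is positive semidefinite. For every antisymmetric $z$ and all $y\ne p$,*

$$\|A_y-A_p\|^2\le2Q(z),\qquad 2\beta\|W(z)\|^2\le Q(z),\qquad N(z)\le2Q(z).$$

*Proof.* We have $\sum_jA_j=2W$ and $\|A_j\|^2=\|\mathbf w_j\|^2+\sum_k\|\mathbf z_{jk}\|^2$. Therefore

$$\sum_j\Big\|A_j-\frac2KW\Big\|^2=\|W\|^2+N-\frac4K\|W\|^2=Q .$$

This proves semidefiniteness and the first inequality.

Antisymmetry gives $\sum_j\mathbf w_j=0$, so $\sum_{j,k}\|\mathbf w_j-\mathbf w_k\|^2=2K\|W\|^2$. By the Cauchy-Schwarz inequality,

$$\|W\|^2=\frac12\sum_{j,k}(\mathbf w_j-\mathbf w_k)\cdot\mathbf z_{jk}\le\frac12\sqrt{2K}\,\|W\|\sqrt N .$$

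Hence $\|W\|^2\le KN/2$, and $Q\ge(1-2/K)\|W\|^2=2\beta\|W\|^2$. Finally, $Q\ge N$ when $K\ge4$, and $Q=N-\|W\|^2/3\ge N/2$ when $K=3$. ∎

**LEMMA 4.2.** *For every state, every unit instance $\mathbf x$ and all $y\ne p$,*

$$\Phi(y,p)+\Phi(p,y)\ge2\Phi+2 .$$

*Proof.* Superscripts $+$ and $-$ refer to the candidates $(y,p)$ and $(p,y)$, and $\operatorname{avg}$ denotes the mean over these two. Put

$$\mathbf a=\mathbf e_y-\mathbf e_p,\qquad \mathbf c=\tfrac12(\mathbf g_y+\mathbf g_p),\qquad H=A_y-A_p .$$

Then $\|\mathbf a\|^2=2$ and $\|\mathbf c\|^2=\beta$. Let $\tilde z$ be the array with entries $(a_j+a_k)\mathbf z_{jk}$. It satisfies $W(\tilde z)=\sum_ja_jA_j=H$.

*The change in $G$.* By Eq. (3.3), the stepsizes of the candidate $(y,p)$ satisfy

$$\sum_{v\ne y}\tau_v=\frac12+\eta\beta,\qquad \sum_{v\ne y}\tau_v(\mathbf e_y-\mathbf e_v)=\eta\mathbf g_y+\frac{1-\eta}2\mathbf a=\frac12\mathbf a+\eta\mathbf c .$$

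Exchanging $y$ and $p$ changes the signs of $\mathbf a$ and $H$ and fixes $\mathbf c$. In particular, the factors in step 1 average to one. Consequently,

$$\operatorname{avg}m^\pm=m+\frac12+\eta\beta,\qquad W^\pm=W+\eta\,\mathbf c\mathbf x^\top\pm\Big(\frac12\mathbf a\mathbf x^\top-\eta H\Big).$$

The definition of $A_j$ gives $A_y^\top\mathbf a=\mathbf w_y+\mathbf z_{yp}$ and $A_p^\top\mathbf a=-\mathbf w_p-\mathbf z_{py}$. Since the rows of $W$ sum to zero, we obtain

$$H^\top\mathbf a=\mathbf w_y+\mathbf w_p=2W^\top\mathbf c .$$

This identity cancels the two terms that depend on the scores:

$$\begin{aligned}
\operatorname{avg}\|W^\pm\|^2&=\|W\|^2+2\eta\,\mathbf c^\top W\mathbf x+\eta^2\beta+\frac12-\eta\,\mathbf a^\top H\mathbf x+\eta^2\|H\|^2\\
&=\|W\|^2+\frac12+\eta^2\big(\beta+\|H\|^2\big).
\end{aligned}$$

Lemma 4.1 gives $\beta+\|H\|^2\le\beta+2Q(z)=\beta/\eta$. It follows that

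$$\operatorname{avg}G^\pm\ \ge\ G+1+2\eta\beta-\frac12-\eta\beta\ =\ G+\frac12+\eta\beta .\tag{4.6}$$

*The change in $r$.* Write $|z|=\sqrt{2Q(z)/\beta}$. This is a seminorm that obeys the parallelogram law, and $r=\sqrt{1+|z|^2}$.

Let $\alpha$ be the antisymmetric array with $\mathbf x/2$ at $(y,p)$, with $-\mathbf x/2$ at $(p,y)$, and with zeros elsewhere. Similarly, let $\omega^y$ have $\mathbf x/K$ at $(y,v)$ and $-\mathbf x/K$ at $(v,y)$ for every $v\ne y$. Then

$$N(\alpha)=\|W(\alpha)\|^2=\tfrac12,\qquad N(\omega^y)=\frac{2\kappa}K,\qquad \|W(\omega^y)\|^2=\kappa .$$

Hence $|\alpha|=2$ and $|\omega^y|=|\omega^p|=2\sqrt\kappa\le2$. Moreover, $|a_j+a_k|\le1$ for $j\ne k$, so Lemma 4.1 gives

$$Q(\tilde z)\le N(z)+\|H\|^2\le4Q(z),\qquad\text{that is,}\qquad|\tilde z|\le2|z|\le 2r .$$

With $d=(1-\eta)\alpha-\eta\tilde z$, the two candidate arrays are

$$z^+=z+d+\eta\,\omega^y,\qquad z^-=z-d+\eta\,\omega^p,$$

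and $|d|\le2+2/r$. The function $t\mapsto\sqrt{1+t^2}$ is 1-Lipschitz. Using this fact, then concavity of the square root with the parallelogram law, and finally $r\ge1$, we find

$$\begin{aligned}
\operatorname{avg}r^\pm&\le2\eta+\operatorname{avg}\sqrt{1+|z\pm d|^2}\ \le\ 2\eta+\sqrt{r^2+|d|^2}\\
&\le r+2\eta+\frac{|d|^2}{2r}\ \le\ r+2\eta\Big(r+3+\frac1r\Big)\ \le\ r+2\eta(r+4).
\end{aligned}$$

Concavity of the logarithm now yields

$$\operatorname{avg}\ln(r^\pm+4)\le\ln\big((r+4)(1+2\eta)\big)\le\ln(r+4)+2\eta .\tag{4.7}$$

Substituting Eqs. (4.6) and (4.7) into Eq. (3.4) gives $\operatorname{avg}\Phi^\pm\ge\Phi+1$. ∎

*Proof of Theorem 4.1.* The instances of a separable sequence are nonzero, and $RU$ has zero loss on the normalized instances. We may therefore assume that $\|\mathbf x_i\|=1$ and $\|U\|^2\le B$. Put $F(b)=2b-\frac\beta2\ln(1+4b)$, so that the claim is $\#miss\le F(B)$. The function $F$ is increasing and $F(0)=0$, so we may assume that a mistake occurs.

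At the first mistake we have $\eta=1$, and the new state has $z=\omega^{y_i}$ and $m=\|W\|^2=\kappa$. Thus $G=\frac12+\beta$ and $r\le\sqrt5$, which gives

$$\Phi\ge1+2\beta-\beta\ln(4+\sqrt5)\ge1 .$$

At every later mistake, the prediction rule and Lemma 4.2 give

$$2\Phi_{y_i}\ \ge\ \Phi_{y_i}+\Phi_{\hat y_i}\ \ge\ \Phi(y_i,\hat y_i)+\Phi(\hat y_i,y_i)\ \ge\ 2\Phi+2 .$$

The new state has value $\Phi_{y_i}$. Hence $\#miss\le\Phi$ at all times after the first mistake.

It remains to bound $\Phi$ from above. Every state reached by the algorithm satisfies

$$(\mathbf u_j-\mathbf u_k)\cdot\mathbf z_{jk}\ge m_{jk}\qquad(j\ne k).$$

Indeed, this holds initially, and step 1 multiplies both sides by a nonnegative number. Step 2 is carried out only with $y=y_i$, and then $(\mathbf u_y-\mathbf u_v)\cdot\tau_v\mathbf x\ge\tau_v$. Summing over $j<k$ gives $\langle U,W\rangle\ge m$. With $\delta=\|U-W\|$, we obtain

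$$G\le2\langle U,W\rangle-\|W\|^2=\|U\|^2-\delta^2 .$$

Lemma 4.1 gives $r\ge2\|W\|\ge2\|U\|-2\delta$. Therefore

$$\sqrt{1+4\|U\|^2}\le1+2\|U\|\le r+1+2\delta\le r+2+\delta^2\le(r+4)e^{\delta^2}.$$

Combining the last two displays, we conclude that

$$\#miss\le\Phi\le F(\|U\|^2)-(2-\beta)\delta^2\le F(B).\qquad∎$$

We turn to the randomized learners. The second part of the next theorem requires neither separability nor instances of equal norm.

**THEOREM 4.2.** *Let $K\ge2$.*

*(a) On every $B$-separable sequence, randomized SPA satisfies $\mathbb E[\#miss]\le B$.*

*(b) If $\|\mathbf x_i\|\le R$ for all $i$, then for every $U$, randomized SPA-II satisfies*

$$\mathbb E[\#miss]\le\Big(R^2+\frac\kappa{2C}\Big)\Big(\|U\|^2+2C\sum_i(\ell^*_i)^2\Big),\qquad \ell_i^*=\ell(U;(\mathbf x_i,y_i)).$$

*In particular, let $B,L>0$ and choose $2CR^2=\sqrt{\kappa B/L}$. If some $U$ has $R^2\|U\|^2\le B$ and $\sum_i(\ell_i^*)^2\le L$, then*

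$$\mathbb E[\#miss]\le\big(\sqrt B+\sqrt{\kappa L}\big)^2 .$$

*Proof.* We prove (b) first. The weights do not depend on the sampled predictions. Hence $\mathbb E[\#miss]=\sum_i(1-q^{(i)}_{y_i})$, where $\mathbf q^{(i)}$ is the distribution (3.5) in round $i$. Put $\Delta_i=W^{(i+1)}-W^{(i)}$.

The constraints in Eq. (2.1) say that $W^{(i+1)}\mathbf x_i+\xi_i\mathbf g_{y_i}\in\Gamma_{y_i}$. Lemma 3.1 and the Cauchy-Schwarz inequality give

$$1-q^{(i)}_{y_i}\le\big(R\|\Delta_i\|+\sqrt\kappa\,|\xi_i|\big)^2\le\Big(R^2+\frac\kappa{2C}\Big)\big(\|\Delta_i\|^2+2C\xi_i^2\big).$$

In the norm $(\|W\|^2+2C\xi^2)^{1/2}$, the pair $(W^{(i+1)},\xi_i)$ is the projection of $(W^{(i)},0)$ onto a closed convex set that contains $(U,\ell_i^*)$. The Pythagorean inequality for projections implies

$$\|\Delta_i\|^2+2C\xi_i^2\le\|W^{(i)}-U\|^2-\|W^{(i+1)}-U\|^2+2C(\ell_i^*)^2 .$$

Summing over $i$ proves the first bound in (b), and substituting $C$ gives the second.

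For (a), the same two steps with $\xi_i=\ell_i^*=0$ give $1-q^{(i)}_{y_i}\le R^2\|\Delta_i\|^2$ and $\sum_i\|\Delta_i\|^2\le\|U\|^2$. ∎

This argument relies on the exactness of the update, since a PA step against a single class need not bring the scores into $\Gamma_{y_i}$. For comparison, the mistake bound implied by Theorem 4.2 of [1], which assumes instances of equal norm, is $2(\sqrt B+\sqrt{2L})^2$.

## 5 Lower Bounds

### 5.1 Deterministic learners

**THEOREM 5.1.** *Let $K\ge3$, $B\ge1$ and $D\ge2B$. For every deterministic learner, there is a $B$-separable sequence of unit instances on which*

$$\#miss\ge2B-6\ln B-18 .$$

*For $K=3$, the right side can be replaced by $2B-\frac23\ln B-8$.*

*Proof.* In each round the adversary makes two classes tie and suppresses the rest. It does so cheaply by reusing the columns of $U$ that earlier mistakes have already fixed.

Put $h=1/6$ if $K=3$ and $h=1/2$ otherwise. Let $\rho=6h^2$ and

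$$n=\Big\lfloor\frac{2B-3-4\rho(2+\ln B)}3\Big\rfloor .$$

Then $3n>2B-6-4\rho(2+\ln B)$, where $4\rho$ is $2/3$ for $K=3$ and $6$ otherwise. It therefore suffices to force $3n$ mistakes. We may assume that $n\ge1$. Note that $n\le B$ and $3n+2\le D$.

Let $P$ be the orthogonal projection of $\mathbb R^K$ onto the plane of vectors that are supported on $\{1,2,3\}$ and sum to zero. Put $\lambda_1=\rho+3/4$. Set the first two columns of $U$ to $\sqrt{\lambda_1}$ times an orthonormal basis of this plane. The other columns start at zero, and each will be set at most once.

There are $n$ phases of three rounds. Let $U_j$ be the matrix at the start of phase $j$. We maintain $U_jU_j^\top=\lambda_jP$ with $\lambda_j>\rho$, and we write $\gamma_j=\sqrt{1-\rho/\lambda_j}$.

In phase $j$, for $k=1,2,3$ in turn, the adversary takes a basis vector $\mathbf f$ whose column has not been set and presents

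$$\mathbf x=\frac1{\lambda_j}U_j^\top\mathbf s+\gamma_j\mathbf f,\qquad\text{where}\quad\mathbf s=h(\mathbf e_1+\mathbf e_2+\mathbf e_3-3\mathbf e_k).$$

Since $P\mathbf s=\mathbf s$ and $\|\mathbf s\|^2=\rho$, we have $\|\mathbf x\|^2=\rho/\lambda_j+\gamma_j^2=1$. After seeing the prediction, the adversary writes $\{1,2,3\}\setminus\{k\}=\{y,y'\}$ with $y$ different from the prediction. It announces the class $y$ and sets

$$U\mathbf f=\frac{\mathbf e_y-\mathbf e_{y'}}{2\gamma_j}.$$

Every round is thus a mistake.

The vector $U_j^\top\mathbf s$ is supported on coordinates whose columns were set before phase $j$. The final matrix $U$ therefore satisfies

$$U\mathbf x=\mathbf s+\tfrac12(\mathbf e_y-\mathbf e_{y'}).$$

The margin of $y$ is $1$ over $y'$, it is $3h+\frac12$ over $k$, and it is $h+\frac12$ over any class outside $\{1,2,3\}$. By the choice of $h$, we have $U\mathbf x\in\Gamma_y$.

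The matrices $(\mathbf e_y-\mathbf e_{y'})(\mathbf e_y-\mathbf e_{y'})^\top$ of the three rounds sum to $3P$, whatever the predictions were. Hence the invariant is preserved, with

$$\lambda_{j+1}=\lambda_j+\frac3{4\gamma_j^2}=\lambda_j+\frac34+\frac{3\rho}{4(\lambda_j-\rho)} .$$

By induction $\lambda_j-\rho\ge3j/4$, so $\lambda_{j+1}\le\lambda_j+\frac34+\rho/j$. Since $P$ has trace two, the final matrix satisfies

$$2\|U\|^2=4\lambda_{n+1}\le3n+3+4\rho(2+\ln n)\le2B.\qquad∎$$

Let $M_{\rm det}$ be the least number of mistakes that a deterministic learner can guarantee on $B$-separable sequences. For all $K\ge3$, $B\ge1$ and $D\ge2B$, Theorems 4.1 and 5.1 give

$$\frac1{12}\ln(1+4B)\ \le\ 2B-M_{\rm det}\ \le\ 6\ln B+18 .$$

### 5.2 Randomized learners

The next bound uses the standard construction with orthogonal instances [4, 5], with the columns of the comparator centered.

**THEOREM 5.2.** *Let $K\ge2$, $B>0$, $L\ge0$, $V=(\sqrt B+\sqrt{\kappa L})^2$ and $D\ge V/\kappa$. For every randomized learner, there are a sequence of unit instances with labels and a matrix $U$ such that $\|U\|^2\le B$, $\sum_i(\ell_i^*)^2\le L$ and*

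$$\mathbb E[\#miss]\ge\kappa\lfloor V/\kappa\rfloor>V-1 .$$

*Proof.* Let $n=\lfloor V/\kappa\rfloor$. Present $\mathbf f_1,\dots,\mathbf f_n$ with independent uniform labels. Every learner makes $\kappa n$ mistakes in expectation, so some fixed labeling forces at least that many.

For this labeling, take $U=\gamma\sum_i\mathbf g_{y_i}\mathbf f_i^\top$ with $\gamma=\sqrt{B/V}$. Then $\|U\|^2=\gamma^2\kappa n\le B$ and $\sum_i(\ell_i^*)^2=(1-\gamma)^2n=\kappa Ln/V\le L$. ∎

Thus the bounds $B$ and $(\sqrt B+\sqrt{\kappa L})^2$ in Theorem 4.2 are exactly optimal when they are multiples of $\kappa$, and they are always within one mistake of optimal.

### 5.3 SPA with highest-score prediction

**THEOREM 5.3.** *Let $K\ge3$, let $B\ge2$ be an integer, and let $D\ge B$. Suppose that SPA predicts a class of highest score, with any deterministic rule for ties. Then it makes $2B-2$ mistakes on some $B$-separable sequence.*

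*Proof.* Present $\mathbf f_1$ and then $\mathbf f_2$. Since $K\ge3$, we can give them distinct labels that make both predictions wrong. Rename these labels $1$ and $2$. By Eq. (2.2), we now have $W\mathbf f_1=\mathbf g_1$ and $W\mathbf f_2=\mathbf g_2$.

Put $\mathbf a=\mathbf e_1-\mathbf e_2$ and $\mathbf c=(\mathbf g_1+\mathbf g_2)/2$. For $0<\epsilon<1/4$, define

$$\mathbf b=\big(\tfrac12-\epsilon\big)\mathbf f_1+\big(\tfrac12+\epsilon\big)\mathbf f_2,\qquad \gamma^2=\frac{1-2\epsilon}{1+6\epsilon}\|\mathbf b\|^2,\qquad \tau=\frac{1/2+\epsilon}{\|\mathbf b\|^2+\gamma^2}.$$

Then $W\mathbf b=\mathbf c-\epsilon\mathbf a$. For $j=3,\dots,B$, present $\mathbf x^+=\mathbf b+\gamma\mathbf f_j$ with label $1$, followed by $\mathbf x^-=\mathbf b-\gamma\mathbf f_j$ with label $2$. The parameters are chosen so that $\tau\,\mathbf x^+\cdot\mathbf x^-=2\epsilon$.

The scores of $\mathbf x^+$ are $\mathbf c-\epsilon\mathbf a$, so SPA errs. Their projection onto the half-space $\{t_1-t_2\ge1\}$ is $\mathbf c+\mathbf a/2=\mathbf g_1$, which lies in $\Gamma_1$. SPA therefore adds $\tau\mathbf a(\mathbf x^+)^\top$ to $W$.

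The scores of $\mathbf x^-$ are then $\mathbf c+\epsilon\mathbf a$. SPA errs again and, by symmetry, subtracts $\tau\mathbf a(\mathbf x^-)^\top$. The net change is $2\tau\gamma\,\mathbf a\mathbf f_j^\top$, which affects neither $W\mathbf b$ nor any instance outside this pair. The final scores of $\mathbf x^+$ and $\mathbf x^-$ are $\mathbf g_1-2\epsilon\mathbf a$ and $\mathbf g_2$.

All $2B-2$ rounds are mistakes, and the final $W$ has margin at least $1-4\epsilon$ on every example. Take $U=W/(1-4\epsilon)$. As $\epsilon\to0$, the largest norm of an instance tends to $1$, and $\|U\|^2$ tends to $2\kappa+B-2<B$. The sequence is therefore $B$-separable for small $\epsilon$. ∎

## 6 Related Work

The bound $2B$ holds for the ultraconservative algorithms of Crammer and Singer [3], for multiclass PA [2] and for SPA [1]. It remains the reference bound in recent work on multiclass perceptrons [9]. The optimal deterministic bound is the multiclass Littlestone dimension [7, 10], which Daniely and Helbertal [4] placed between $\lfloor B\rfloor$ and $2B$ in high dimension. Theorems 4.1 and 5.1 determine its leading term and the order of its second term.

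Our analysis of PR follows the dual-ascent view of Shalev-Shwartz and Singer [6]. Revising the weights of past examples also appears in ROMMA [11] and in double updating [12]. What is new in PR is the reweighting by pairs of classes, matched to a mixture of support class steps so that the scores cancel in Lemma 4.2.

Randomized prediction was used to obtain horizon-free multiclass bounds by van der Hoeven [13], by van der Hoeven et al. [14], and by Sakaue et al. [15]. The last two works give $O(B)$ on separable data. The closest result to Lemma 3.1 is the decoding lemma of [15]. If the estimate in its proof is specialized to sparsemax and the Euclidean norm and inserted into our argument, it gives $\sqrt{2\kappa}\,B$. This equals $B$ for $K=2$ and tends to $\sqrt2B$ for large $K$, so we claim the sharp constant as new only for $K\ge3$. A distribution of the form (3.5) also solves the predictor's side of the adversarial zero-one game of Fathony et al. [16]. Treating slack as an extra coordinate, as in Theorem 4.2(b), goes back to Freund and Schapire [17].

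## 7 Conclusion

With three or more classes, the optimal dimension-free mistake bound for deterministic learners is $2B-\Theta(\log B)$. It is attained by combining support class steps with a reweighting of past examples. For randomized learners the optimum is $B$, up to less than one mistake, and the SPA update attains it once its prediction is sampled appropriately.

These results concern the worst case, and we have not evaluated the learners experimentally. The exact coefficient of $\ln B$ remains open. Our bounds are $1/12$ and $2/3$ for $K=3$, and $(K-2)/(4K)$ and $6$ in general. It is also open whether the logarithmic saving can be obtained with $O(KD)$ memory.
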